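# The Cost of Unpaired Training Data in Multi-Resolution Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-resolution data fusion shortens microscopy acquisitions by scanning at low resolution and learning the missing detail from unpaired high-resolution patches. Those patches take time to acquire, so they limit the speed-up.

This paper bounds the number of high-resolution training pixels that any method needs. The specimen is a bounded stationary random field, and the microscope averages $L\times L$ blocks and adds Gaussian noise of level $\sigma$. Each block is reconstructed from a low-resolution window of fixed size that has at most $K$ distinguishable patterns. Training pixels are noise-free and come from independent specimens.

To come within $\varepsilon$ of the Bayes error in the worst case, unpaired square patches need $\Theta(KL^2/\varepsilon)$ pixels. Arbitrary adaptive unpaired scans need $\Omega(K\min(L^2,\sigma^{-2})/\varepsilon)$ pixels, which is attained up to a logarithm. If the training pixels are registered to the low-resolution scan, then $O(K\varepsilon^{-2}\log^3(KL/\sigma\varepsilon))$ suffice. At fixed accuracy, registration therefore saves a factor $\min(L^2,\sigma^{-2})$ up to logarithms, even though the forward model is known. All constants depend on the window size, and the lower bounds require $K$ above and $\varepsilon$ below such constants.

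**Index Terms**—Data fusion, super resolution, unpaired training, sample complexity, minimax lower bounds.

## I. Introduction

Materials scientists often need fine detail over a field of view that is too large to scan at high resolution (HR). A low-resolution (LR) scan with pixels $L$ times wider has $L^2$ times fewer pixels, but the detail inside each pixel must then be inferred.

The Multi-Resolution Data Fusion (MDF) method of Reid, Drummy, Bouman and Buzzard [1], which extends [2], learns this detail from HR patches that are not aligned with any LR data. This is attractive because alignment is difficult [3]. With $M$ LR pixels and $n$ HR training pixels, their figure of merit is

$$\text{Speed-up}=\frac{L^2M}{M+n}.\tag{1}$$

They report about 50% to 62% of the ideal value $L^2$. We ask how small $n$ can be made.

There are two reasons to expect little improvement. First, the forward model is known, so an HR patch can be downsampled to simulate its LR partner, and real pairs seem to add nothing. Second, a reconstruction rule assigns $L^2$ values to each LR pattern. With $K$ patterns, it seems that $KL^2$ numbers must be measured.

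We show that $KL^2$ is the right order for unpaired patches, but that registered data do much better. For the stationary model of Section II, the contributions are:

- Matching upper and lower bounds for unpaired square patches, and bounds that match up to one logarithm for arbitrary adaptive unpaired scans.
- A nonadaptive registered scheme, based on convex programs, whose cost is nearly linear in $K$ and polylogarithmic in $L$. At fixed accuracy this is optimal up to logarithms.
- Examples showing that the scheme's factor $\varepsilon^{-2}$ is necessary for large $L$ and small noise, and that the saving is lost without invariance under shifts smaller than an LR pixel.

## II. Related Work & Problem Formulation

Reconstruction from a library of HR examples appears in [4] and [2]. Levin and Nadler [5] approximate the Bayes estimator of a window by a Gaussian-weighted average of examples, and the variance of such averages is governed by a $\chi^2$ mutual information [6]. This argument gives the baseline $n=O(KL^2/\varepsilon)$, for which we claim no novelty.

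Other work studies how reconstruction quality scales with the training set [7], how the kernel of the forward model limits accuracy [8], and what LR examples contribute to supervised learning [9]. We know of no earlier minimax comparison of unpaired and registered pixel budgets.

Symmetry is known to reduce sample complexity when a group acts on the inputs of the function being learned [10]. That theory does not apply here, because a shift by less than $L$ pixels has no well-defined action on LR data. A closer idea is the epitome [11], which stores many patches as overlapping parts of one small image. Lemma 4 is a guarantee of this kind for all the fields considered here.

### A. Microscopy Forward Model

A specimen is a random field $X:\mathbb Z^2\to[0,1]$. It is *stationary* if its law is invariant under all integer shifts. Let $L\ge2$ and $B=\{0,\dots,L-1\}^2$. As in [1], LR pixel $i\in\mathbb Z^2$ is the average of $X$ over $Li+B$ plus independent $N(0,\sigma^2)$ noise, where $0<\sigma\le1$.

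Fix a $k\times k$ square $J\subset\mathbb Z^2$ containing $0$, and put $d=k^2$. Let $Y\in\mathbb R^d$ be the LR pixels indexed by $J$, let $Z$ be their noiseless values, and let $p$ be the density of $Y$.

A super-resolver $f(y,u)$ estimates $X(u)$, $u\in B$, from $Y=y$. The Bayes super-resolver is $g(y,u)=\mathbb E[X(u)\mid Y=y]$. The per-pixel mean squared error of $f$ exceeds that of $g$ by

$$\|f-g\|^2=\operatorname*{avg}_{u\in B}\int (f(y,u)-g(y,u))^2\,p(y)\,dy .$$

Let $\mathcal P(K)$ be the stationary laws for which $Z$ lies almost surely in some union of at most $K$ cubes of side $\sigma$. Thus $K$ counts the LR patterns that can be told apart at the noise level. No smoothness, Markov or ergodicity assumption is made, and every stationary law belongs to $\mathcal P(\lceil1/\sigma\rceil^d)$.

### B. Training Protocols

A learner has access to independent specimens with a common unknown law. It reads at most $n$ HR pixels without noise, and it may be randomized and adaptive.

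- **Unpaired patches (P).** It reads one square patch from each specimen that it uses, choosing the size before seeing that specimen.
- **Unpaired pixels (U).** It reads any pixels of any specimens, but it does not see the LR scans of those specimens.
- **Registered pixels (R).** It reads any pixels of any specimens, and it also sees their LR scans.

In every protocol the law of the LR scan is supplied free of charge. This strengthens the lower bounds, and none of our algorithms uses it.

Let $n_P,n_U,n_R$ be the smallest budgets for which some learner achieves $\mathbb E\|f-g\|^2\le\varepsilon$ for every law in $\mathcal P(K)$. Clearly $n_R\le n_U\le n_P$.

Throughout, $c$ and $C$ denote positive constants that depend only on $k$. We assume

$$C\le K\le\sigma^{-d},\qquad 0<\varepsilon\le c,\tag{2}$$

and write $\Lambda=\min(L^2,\sigma^{-2})$ and $\lambda=\log\big(KL/(\sigma\varepsilon)\big)$.

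## III. Unpaired and Registered Training

This section states the results. The proofs are in the appendix.

### A. Unpaired Data

**Theorem 1.** *Under (2),*

$$c\,\frac{KL^2}{\varepsilon}\le n_P\le C\,\frac{KL^2}{\varepsilon},$$

$$c\,\frac{K\Lambda}{\varepsilon}\le n_U\le C\,\frac K\varepsilon\min\Big(L^2,\ \sigma^{-2}\log\frac K{\sigma\varepsilon}\Big).$$

Thus, when $L\le1/\sigma$, the square patches used in [1] are optimal up to a constant among all unpaired designs. The obstacle is that a learner must read about $\Lambda$ pixels of a specimen to find out which LR pattern it would have produced.

All our lower bounds remain valid if $f$ and the Bayes benchmark both see more LR pixels, up to the whole scan. They therefore also cover iterative methods such as MDF, with any denoiser and backprojector.

### B. Registered Data

**Theorem 2.** *Under (2),*

$$c\,\frac K\varepsilon\le n_R\le C\,\frac{K\lambda^3}{\varepsilon^2}.$$

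*The upper bound is attained by a nonadaptive design that uses at most $CK\lambda^{d+2}/\varepsilon^2$ LR pixels.*

For fixed $K,\sigma,\varepsilon$ and large $L$, this entire training set has fewer HR pixels than one block. The next theorem gives two limits on further improvement.

**Theorem 3.** *Assume (2).*

*(a) If $L$ is a power of two, $L\ge\varepsilon^{-2}$ and $\sigma\le1/(80\max(L^2,K))$, then $n_R\ge cK/\varepsilon^2$.*

*(b) If stationarity in the definition of $\mathcal P(K)$ is weakened to invariance under shifts in $L\mathbb Z^2$, then $n_R\ge cKL^2/\varepsilon$.*

By (a), no bound that is polylogarithmic in $L$ and $1/\sigma$ can have a smaller power of $1/\varepsilon$ than Theorem 2.

## IV. Methods and Results

### A. Computational Method

The registered learner first builds a library from many very sparse scans and a few dense ones. It then uses single registered pixels to decide which shifted library images belong to which LR patterns.

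Identify $Q=\{0,\dots,2L-1\}^2$ with the group $\mathbb Z_{2L}^2$. For $D:Q\to\mathbb R$ and a character $\chi$ of this group, put

$$\widehat D(\chi)=\operatorname*{avg}_{v\in Q}D(v)\overline{\chi(v)},\qquad \|D\|_*=\max_\chi|\widehat D(\chi)|.$$

A *completion* of samples $X(v_1),\dots,X(v_h)$ is an image $\widetilde X\in[0,1]^Q$ that minimizes

$$\max_\chi\Big|\widehat{\widetilde X}(\chi)-\frac1h\sum_iX(v_i)\overline{\chi(v_i)}\Big|,$$

with a fixed rule for ties. Let $\phi_\sigma$ be the $N(0,\sigma^2I_d)$ density, and set

$$T=K/\varepsilon,\qquad \ell=\lceil\log_2(\lambda^2K/\varepsilon)\rceil,\qquad m=\lceil\lambda^3K/\varepsilon^2\rceil,\qquad \kappa=C\sqrt{\lambda/m}.$$

**Algorithm 1.**

1. *LR weights.* From LR windows alone, form the histogram $q$ on the set $G$ described in Lemma 3. Write $\|f\|_q^2=\operatorname{avg}_u\int_Gf^2q\,dy$. Choose a grid $\mathcal Z\subset[0,1]^d$ with covering radius at most $\sigma\varepsilon/T$ and $\log|\mathcal Z|\le C\lambda$. For $z\in\mathcal Z$, let
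$$\psi_z(y)=\min\{\phi_\sigma(y-z)/q(y),\,T\}\ \text{ on }G,\qquad\psi_z=0\ \text{ off }G.$$

2. *Library.* For each level $l=0,\dots,\ell$, take $2^{\ell-l}$ new specimens and read $2^l$ independent uniform pixels of $Q$ in each. For each specimen, store $D=\widetilde X_l-\widetilde X_{l-1}$. Here $\widetilde X_l$ completes all its samples, $\widetilde X_{l-1}$ completes the first half, and $\widetilde X_{-1}=0$.

3. *Association.* Form the atoms $a(y,u)=\psi_z(y)D(s+u)$ for all $z\in\mathcal Z$, stored $D$ and $s\in B$. Give them weights $\rho_a=\|\psi_z\|_q+\sqrt K$. In each of $m$ new specimens, record $Y$ and one pixel $X(U)$ with $U$ uniform on $B$. Let $\bar a$ be the sample mean of $a(Y,U)X(U)$. Minimize
$$\Big\|\sum_a\alpha_aa\Big\|_q^2-2\sum_a\alpha_a\bar a+2\kappa\sum_a\alpha_a\rho_a\tag{3}$$
over $\alpha\ge0$ with $\sum_a\alpha_a\le\ell+1$. Put $f_1=\sum_a\alpha_aa$.

4. *Normalization.* Repeat steps 2 and 3 with every HR pixel value replaced by $1$, keeping the LR windows, to obtain $f_0$. With $C$ from Lemma 3, clip $f_1$ to $[0,C]$ and $f_0$ to $[1/C,C]$. Return $f_1/f_0$, clipped to $[0,1]$.

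For fixed $k$, the completions and (3) are convex programs of size polynomial in $K,L,1/\sigma$ and $1/\varepsilon$.

The telescoping in step 2 is multilevel Monte Carlo [12]. Replacing a sparse function by a bounded one with nearly the same Fourier coefficients is a device from additive combinatorics [13]. Criterion (3) follows [14].

### B. Speed-Up

Substituting the theorems in (1) gives the best speed-up at which excess error $\varepsilon$ can be guaranteed over $\mathcal P(K)$, under (2).

| Training data | Best guaranteed speed-up |
|---|---|
| Unpaired patches | $\Theta(\min(L^2,\varepsilon M/K))$ |
| Any unpaired design, $L\le1/\sigma$ | $\Theta(\min(L^2,\varepsilon M/K))$ |
| Registered pixels, $M\ge CK\lambda^{d+2}/\varepsilon^2$ | at least $L^2/2$ |

The last row holds even if the LR training windows are charged in addition to $M$. For a given $M$, the speed-up with unpaired patches stops growing once $L^2$ reaches $\varepsilon M/K$. The registered condition depends on $L$ only through $\log L$.

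## V. Conclusion

For stationary specimens and a fixed window, unpaired training costs a factor $\min(L^2,\sigma^{-2})$ more than registered training, at fixed accuracy and up to logarithms. A small unpaired library already contains the missing detail. The extra cost lies in associating that detail with LR patterns.

These are worst-case scaling laws. The constants grow rapidly with $k$, registration is assumed exact, and beam repositioning is not charged, so we claim no numerical gain at $L=4$ or $8$. Outside the range of Theorem 3(a), the exact dependence of $n_R$ on $\varepsilon$ remains open.

## Appendix

Lemmas 1 and 2 give the unpaired upper bounds, and Lemmas 3 and 4 give the registered upper bound. Lemmas 5 and 6 lead to the lower bounds.

### A. Unpaired Upper Bounds

**Lemma 1.** *For a law in $\mathcal P(K)$:*

*(a) $\int\mathbb E\,\phi_\sigma(y-Z)^2/p(y)\,dy\le CK$.*

*(b) Fix $u\in B$, and let $Y'$ be $Z$ plus independent $N(0,\sigma^2I/2)$ noise. From $h$ independent copies of $(X(u),Y')$ one can compute $f:\mathbb R^d\to[0,1]$ with $\mathbb E\int(f-g(\cdot,u))^2p\le CK/h$.*

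*Proof.* Let $\mathcal S$ be the union of the $K$ cubes. Since $p(y)=\mathbb E\phi_\sigma(y-Z)$, the integral in (a) is at most $\int\sup_{z\in\mathcal S}\phi_\sigma(y-z)\,dy\le CK$.

For (b), let $\hat r(y)$ and $\hat p(y)$ be the sample means of $X(u)\phi_{\sigma/\sqrt2}(y-Y')$ and $\phi_{\sigma/\sqrt2}(y-Y')$. They are unbiased for $gp$ and $p$. Put $f=\hat r/\hat p\in[0,1]$. Then

$$(f-g)p=(\hat r-gp)+f\,(p-\hat p),$$

so the expected error is at most $(4/h)\int\mathbb E\,\phi_{\sigma/\sqrt2}(y-Y')^2/p(y)\,dy$. A Gaussian integral gives

$$\mathbb E[\phi_{\sigma/\sqrt2}(y-Y')^2\mid Z]=C\sigma^{-d}e^{-|y-Z|^2/(6\sigma^2)}\,\phi_\sigma(y-Z).$$

Bound the exponential by its supremum over $\mathcal S$ and argue as in (a). ∎

The next lemma uses the Poisson rejection device of exact simulation [15].

**Lemma 2.** *Let $0<\delta<1/2$. There is a randomized procedure that takes $C\sigma^{-2}\log(1/(\sigma\delta))$ independent samples from any law on $[0,1]$, with unknown mean $z$, and returns a variable within $\delta$ of $N(z,\sigma^2/2)$ in total variation.*

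*Proof.* Let $R^2=C\log(1/(\sigma\delta))\ge4$. In one trial, draw a standard normal $x$ conditioned on $|x|\le R$, and toss a Poisson$(3)$ number of coins. Each coin uses two new samples $\xi,\xi'$ and shows heads with probability

$$\tfrac13\big(1-\xi x/R+\xi\xi'/(2R^2)\big)\in[0,1].$$

Accept $x$ if there are no heads. Given $x$, this has probability $\exp(-1+zx/R-z^2/(2R^2))\ge e^{-3}$. An accepted value is therefore $N(z/R,1)$ conditioned on $[-R,R]$. Its distance from $N(z/R,1)$ is at most $2e^{-(R-1)^2/2}$.

Average $h=\lceil2R^2/\sigma^2\rceil$ accepted values, multiply by $R$, and add Gaussian noise of variance $\sigma^2/2-R^2/h$. The result is within $2he^{-(R-1)^2/2}\le\delta/2$ of the target. Chernoff bounds for the numbers of trials and coins show that $Ch$ samples suffice, except with probability $2e^{-h/4}\le\delta/2$. Return $0$ if the samples run out. ∎

*Proof of the upper bounds in Theorem 1.* A patch of side $kL$ gives $Z$ and $X|_B$. Apply Lemma 1(b) for each $u$, with $h=\lceil CK/\varepsilon\rceil$. This gives $n_U\le n_P\le CKL^2/\varepsilon$.

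For the other bound, take $\delta=c\varepsilon/h$. All the blocks $Li+B-u$, with $i\in J$ and $u\in B$, lie in one square of side $(k+1)L$. In each of $h$ specimens, read $X(0)$ and $C\sigma^{-2}\log(1/(\sigma\delta))$ independent uniform pixels of this square.

Fix $u$. Its $d$ blocks are disjoint, and each receives enough points for Lemma 2 except with probability $\delta$. Given the assignment of points to blocks, the points are independent and uniform within their blocks. Apply Lemma 2 in each block, conditionally on $X$. By stationarity, $X(0)$ together with the $d$ outputs is within $2d\delta$ of $(X(u),Y')$ in total variation.

The loss is at most $1$, so Lemma 1(b) gives error at most $CK/h+2dh\delta\le\varepsilon$ for this $u$. The same pixels serve every $u$, since the risk is an average over $u$. ∎

### B. Registered Upper Bound

**Lemma 3.** *From $h=\lceil K\lambda^{d+1}/\varepsilon\rceil$ independent LR windows one can compute a set $G$ and a histogram $q$ such that, with probability at least $1-\varepsilon$, we have $\Pr(Y\notin G)\le C\varepsilon$ and $1/C\le p/q\le C$ on $G$.*

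*Proof.* We first recall a standard score bound (see [16]). We have

$$\nabla\log p(y)=\sigma^{-2}\,\mathbb E[Z-y\mid Y=y],\qquad\mathbb E\big[e^{|y-Z|^2/(2\sigma^2)}\mid Y=y\big]=\frac{\phi_\sigma(0)}{p(y)}.$$

By Jensen's inequality, $F=\sqrt{\log(\phi_\sigma(0)/p)}$ is therefore $1/\sigma$-Lipschitz.

Partition $\mathbb R^d$ into cells of side $\sigma/\sqrt\lambda$. Let $q$ be the histogram density, and let $G$ be the union of the cells with at least $C_1\lambda$ samples, where $C_1$ is a large constant. At most $CK\lambda^d$ cells lie within $C\sigma\sqrt\lambda$ of $\mathcal S$, and the others have total probability at most $\varepsilon/(2h)$.

By Chernoff and union bounds, the following hold with probability at least $1-\varepsilon$. No sample falls in a distant cell. Each cell of $G$ has a count within a factor $2$ of its mean. Each remaining nearby cell has mean count at most $2C_1\lambda$. Hence $\Pr(Y\notin G)\le C\varepsilon$.

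A cell of $G$ has probability at least $1/h$, so $F\le\sqrt{\log h}\le C\sqrt\lambda$ at one of its points. On that cell $F$ varies by at most $C/\sqrt\lambda$, so $\log p$ varies by at most $C$. This gives the comparison with $q$. ∎

Condition on this event from now on, and put $g_1=gp/q$ on $G$.

**Lemma 4.** *There are coefficients $\alpha^*\ge0$, depending on the library specimens, such that $\sum_a\alpha_a^*=\ell+1$ and $f^*=\sum_a\alpha_a^*a$ satisfies*

$$\mathbb E\|f^*-g_1\|_q^2\le C\varepsilon,\qquad\mathbb E\sum_a\alpha_a^*\rho_a\le C\lambda\sqrt K .$$

*Proof. Truncation.* Put $w_z=\phi_\sigma(\cdot-z)/q$ on $G$. Bayes' rule gives $g_1(y,u)=\mathbb E[w_Z(y)X(u)]$, and Lemma 1(a) gives $\mathbb E\|w_Z\|_q^2\le CK$.

Truncating $w_Z$ at $T$ changes $g_1$ by at most $\beta(y)=\mathbb E(w_Z(y)-T)_+$. Since $\beta\le p/q\le C$,

$$\|\beta\|_q^2\le C\int_G\beta q\le C\,\mathbb E\|w_Z\|_q^2/T\le C\varepsilon .$$

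Let $[z]$ be the nearest grid point to $z$. Then

$$\|\min(w_z,T)-\psi_{[z]}\|_q^2\le T\int|\phi_\sigma(y-z)-\phi_\sigma(y-[z])|\,dy\le\frac{T\,|z-[z]|}\sigma\le\varepsilon .$$

Thus $g^\circ(y,u)=\mathbb E[\psi_{[Z]}(y)X(u)]$ satisfies $\|g^\circ-g_1\|_q^2\le C\varepsilon$. Also $\mathbb E\|\psi_{[Z]}\|_q^2\le CK$.

*Averaging over shifts.* Let $Z_s$ be the noiseless window of the shifted field $X(s+\cdot)$. Define

$$\Gamma[X,D](y,u)=\operatorname*{avg}_{s\in B}\psi_{[Z_s]}(y)\,D(s+u).$$

Stationarity gives $\mathbb E\,\Gamma[X,X|_Q]=g^\circ$.

For any $\xi:B\to\mathbb R$, extend $\xi$ by zero to $Q$. Parseval's identity and $|Q|=4|B|$ give

$$\operatorname*{avg}_{u\in B}\Big(\operatorname*{avg}_{s\in B}\xi(s)D(s+u)\Big)^2\le16\,\|D\|_*^2\operatorname*{avg}_{s\in B}\xi(s)^2 .$$

Applying this for each $y$ yields

$$\|\Gamma[X,D]\|_q^2\le16\,\|D\|_*^2\operatorname*{avg}_{s\in B}\|\psi_{[Z_s]}\|_q^2.\tag{4}$$

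So only the largest Fourier coefficient of a completion error matters, even if the error is large pixel by pixel.

*Telescoping.* The true image is feasible in the completion problem. Hence $\|\widetilde X_l-X\|_*$ is at most twice the largest error among the empirical Fourier coefficients. Hoeffding's inequality and a union bound over the $4L^2$ characters give

$$\mathbb E\big[\|\widetilde X_l-X\|_*^2\mid X\big]\le C\lambda2^{-l}.$$

The same bound holds for a stored difference $D$ of level $l$. By (4), $\mathbb E\|\Gamma[X,D]\|_q^2\le C\lambda K2^{-l}$ at that level.

Let $f^*$ be the sum, over the levels, of the average of $\Gamma[X,D]$ over the $2^{\ell-l}$ specimens of the level. Specimens are independent, so

$$\mathbb E\|f^*-\mathbb Ef^*\|_q^2\le(\ell+1)\,C\lambda K2^{-\ell}\le C\varepsilon,$$

where we used $\ell+1\le C\lambda$. The means telescope to $\mathbb Ef^*=\mathbb E\,\Gamma[X,\widetilde X_\ell]$. By (4) again, $\|\mathbb Ef^*-g^\circ\|_q^2\le C\lambda K2^{-\ell}\le C\varepsilon$.

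Finally, each level contributes a convex combination of atoms whose expected weight is $\mathbb E\|\psi_{[Z]}\|_q+\sqrt K\le C\sqrt K$. ∎

The learner cannot compute $\alpha^*$, because it does not know the windows $Z_s$. Step 3 competes with $\alpha^*$ instead.

*Proof of the upper bound in Theorem 2.* Condition on the library specimens. The variable $a(Y,U)X(U)$ has mean $\langle a,g_1\rangle_q$, magnitude at most $T$ and second moment at most $C\|\psi_z\|_q^2$. The logarithm of the number of atoms is at most $C\lambda$. By Bernstein's inequality, with probability at least $1-\varepsilon$, every atom satisfies

$$|\bar a-\langle a,g_1\rangle_q|\le C\|\psi_z\|_q\sqrt{\lambda/m}+CT\lambda/m\le\kappa\rho_a .$$

The last step uses $T\sqrt{\lambda/m}\le\sqrt K$.

On this event, let $f=\sum_a\alpha_aa$ for a feasible $\alpha$. Then (3) plus $\|g_1\|_q^2$ lies between $\|f-g_1\|_q^2$ and $\|f-g_1\|_q^2+4\kappa\sum_a\alpha_a\rho_a$. Comparing the minimizer with $\alpha^*$ gives

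$$\|f_1-g_1\|_q^2\le\|f^*-g_1\|_q^2+4\kappa\sum_a\alpha_a^*\rho_a .$$

Since $\kappa\le C\varepsilon/(\lambda\sqrt K)$, Lemma 4 bounds the expectation of the right side by $C\varepsilon$. Clipping does not increase the error, and it limits the contribution of the exceptional event to $C\varepsilon$.

The same proof applies when the pixel values are replaced by $1$ and the windows $Z_s$ are unchanged. It gives $\mathbb E\|f_0-p/q\|_q^2\le C\varepsilon$. After clipping, on $G$,

$$|f_1/f_0-g|\le C\big(|f_1-g_1|+|f_0-p/q|\big).$$

The complement of $G$ and the failure event of Lemma 3 add at most $C\varepsilon$. The total risk is therefore at most $C\varepsilon$.

The algorithm reads $(\ell+1)2^\ell+m\le CK\lambda^3/\varepsilon^2$ HR pixels and $d(h+m)\le CK\lambda^{d+2}/\varepsilon^2$ LR pixels. Running it with $\varepsilon/C$ in place of $\varepsilon$ completes the proof. ∎

### C. Lower Bounds

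We use a Bayesian form of Assouad's method [17].

**Lemma 5.** *Let $b$ be uniform on $\{\pm1\}^{K_1\times N}$. Suppose that laws $P_b$ share one LR law and that, for some map $\pi$ from $B$ to the column indices,*

$$g_b(y,u)=g_0(y,u)+\sum_jb_{j,\pi(u)}\gamma_j(y,u).$$

*Assume that $\|\gamma_j1_{\{\pi=l\}}\|^2\ge\omega/(K_1N)$ for at least half of the pairs $(j,l)$. If the rows of $b$ are independent given the data, and $I(b;\mathrm{data})\le K_1N/8$, then every learner has average excess risk at least $\omega/4$.*

*Proof.* Let $\bar b_{j,l}$ be the posterior means. Since the rows are conditionally independent, the least possible average risk is

$$\sum_{j,l}\|\gamma_j1_{\{\pi=l\}}\|^2\,\big(1-\mathbb E\,\bar b_{j,l}^2\big).$$

Pinsker's inequality and independence under the prior give $\sum_{j,l}\mathbb E\,\bar b_{j,l}^2\le2I(b;\mathrm{data})\le K_1N/4$. Summing over the good half of the pairs proves the claim. ∎

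In each construction below, a specimen has a uniform random type $j$, and its law given $j$ depends only on row $j$ of $b$. We tell the learner the type of every specimen it uses. The likelihood then factors over the rows, even for an adaptive learner, so the independence hypothesis holds.

We bound the information by the chain rule. Each observation contributes at most its expected $\chi^2$ divergence from any reference law that depends only on the past.

**The basic family.** Let $\Delta=C_0\sigma$, where $C_0$ is a large constant chosen below, and let $r=\lfloor K^{1/d}/(32C_0)\rfloor$. By (2), $r\ge1$ and $r\Delta\le1/32$. The types are $j\in\{0,\dots,r-1\}^J$, so their number is $K_1=r^d\ge cK$. Put

$$z_j(i)=\Delta\,j(i)+5r\Delta\,1_{\{i=0\}},\qquad i\in J .$$

Let $L'=\lfloor L/8\rfloor$ and $B'=\{L',\dots,L-1\}^2$. Define an image $A_j$ of period $(k+1)L$ in both directions. It equals $z_j(i)L^2/|B'|$ on $Li+B'$ for $i\in J$, and it vanishes on the rest of the period. Then $0\le A_j\le8r\Delta\le1/4$.

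A *tag* is a pair $(t,W)$ with the following properties:

- The sign $t$ is uniform. Given $t$, the field $W$ is stationary and $L$-periodic in both directions, with $|W|\le1/8$.
- The mean $\overline W$ of $W$ over a period lies in $\{0,\pm\Delta/4\}$.
- The event $\overline W=\Delta/4$ has probability at least $1/8$, and it implies $t=1$.

Draw independently a type $j$, a tag, and a shift $s$ uniform modulo $(k+1)L$. Given these, draw a sign $S$ with mean $\eta b_jt$, where $0<\eta\le1/2$. Set

$$X(v)=\tfrac12+A_j(v+s)+W(v)+\tfrac S8\cos\frac{2\pi(v_1+s_1)}L .\tag{5}$$

**Lemma 6.** *For every tag, the laws (5) belong to $\mathcal P(K)$. They have the form required by Lemma 5, with $N=1$ and $\omega=c\eta^2$.*

*Proof.* The field is stationary and takes values in $[0,1]$. The cosine sums to zero on every block, so the LR law does not depend on $b$.

A block contains each residue modulo $L$ once. The average of $A_j$ over any block is therefore a convex combination of $0$ and the numbers $z_j(i)$. Each coordinate of $Z$ thus lies in a fixed interval of length at most $7r\Delta$, and $(8rC_0)^d\le K$ cubes suffice.

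The required form of $g_b$ holds with

$$\gamma_j(y,u)=\frac\eta8\,\mathbb E\Big[1_{\{\text{type}=j\}}\,t\cos\frac{2\pi(u_1+s_1)}L\ \Big|\ Y=y\Big].$$

To bound its norm, use the disjoint sets

$$E_j=\{y:\ |y(i)-\tfrac12-z_j(i)-\Delta/4|<\Delta/8\ \text{ for all }i\in J\}.$$

Put $p_0=1/(64(k+1)^2)$. Choose $C_0$ so that all $d$ noise values have magnitude below $\Delta/8$, except with probability $p_0/64$. When they do, a specimen of type $j$ has two properties.

First, suppose $s\in\{0,\dots,L'\}^2$ and $\overline W=\Delta/4$, which has probability at least $p_0/8$. The window of $A_j(\cdot+s)$ is then exactly $z_j$. Hence $Y\in E_j$, $t=1$ and $\cos(2\pi s_1/L)\ge1/2$.

Second, suppose $Y\in E_j$, and let $\bar A$ be the average of $A_j$ on $B+s$. Then $\bar A+\overline W>z_j(0)\ge\bar A$. This forces $\overline W=\Delta/4$, $t=1$ and $\bar A>z_j(0)-\Delta/4$. Now $z_j(0)$ exceeds $0$ and every other $z_j(i)$ by at least $4\Delta$. So $B+s$ covers more than $15/16$ of a periodic copy of $B'$; it cannot meet two copies. It follows that $-L/16<s_1<3L/16$ modulo $(k+1)L$, and so $\cos(2\pi s_1/L)>0$.

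Together, these properties give

$$\mathbb E\Big[t\,1_{\{Y\in E_j\}}\cos\frac{2\pi s_1}L\ \Big|\ \text{type}=j\Big]\ge\frac12\Big(\frac{p_0}8-\frac{p_0}{64}\Big)-\frac{p_0}{64}\ge\frac{p_0}{32}.$$

As a function of $u$, the quantity $\mathbb E[\gamma_j(Y,u)1_{\{Y\in E_j\}}]$ is a sinusoid of period $L$ in $u_1$. Its value at $u=0$ is at least $c\eta/K_1$, and its mean square is at least half the square of that value. Cauchy–Schwarz gives

$$\|\gamma_j\|^2\ge\frac{c\eta^2}{K_1^2\Pr(Y\in E_j)}.\tag{6}$$

The sets are disjoint, so $\Pr(Y\in E_j)\le2/K_1$ for at least half of the types. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Choose $\eta^2=C\varepsilon$ so that $\omega/4>\varepsilon$. By (2), $\eta\le1/2$. A successful learner must then collect information at least $K_1/8\ge cK$. We use a different tag for each protocol.

*Registered pixels.* Take $W\equiv t\Delta/4$. Reveal $(j,s,t)$ and the LR noise of every specimen; these are independent of $b$. Reading a specimen reveals only $S$, whose $\chi^2$ divergence from a uniform sign is $\eta^2$. Hence $I\le n\eta^2$, and $n_R\ge cK/\varepsilon$. This also proves the unpaired bounds when $L$ or $\Lambda$, respectively, is bounded by a constant.

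*Unpaired patches.* Let $L\ge4$ and $h=\lfloor L/4\rfloor$. In each period, $W$ has four consecutive vertical stripes of width $h$ and is zero on the remaining columns. The stripe values are

$$\frac{\Delta L}{16h}\,(\xi,\ \xi',\ t\xi,\ t\xi'),$$

where $\xi,\xi'$ are independent uniform signs. Shift $W$ horizontally by an independent uniform amount. Then $\overline W=\Delta(1+t)(\xi+\xi')/16$, so this is a tag.

A patch of side at most $h$ meets at most two cyclically consecutive stripes. Their signs are independent and uniform whatever the value of $t$. Also $(j,s,S)$ is uniform for every $b$. Such a patch, together with $(j,s,S)$, therefore carries no information.

There are at most $n/h^2$ larger patches, and each contributes at most $\eta^2$, as above. Hence $I\le C\eta^2n/L^2$.

*Unpaired pixels.* Choose $\mu$ between $2C_0/\sqrt\Lambda$ and $(2C_0+2)/\sqrt\Lambda$ so that $L^2(1+\mu)/2$ is an integer. We may assume $\mu\le1/4$. On one period, let $W$ be $\Delta/(4\mu)$ times a uniformly random sign pattern with exactly $L^2(1+t\mu)/2$ plus signs. Then $\overline W=t\Delta/4$. Also $|W|\le1/8$ because $\mu\ge2\Delta$, so this is a tag.

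When a specimen is first read, reveal $(j,s,S)$, which carries no information. Each new residue modulo $L$ then reveals one sign of $W$. Once at least $L^2/4$ residues have been read, reveal $t$. After that the specimen carries no further information.

Let $\theta$ be the posterior mean of $t$ given the signs read so far, computed under a uniform prior. Given $b$ and $S$, the prior mean is $\beta=\eta b_jS$, so the posterior mean is $\theta_b=(\theta+\beta)/(1+\beta\theta)$. Therefore

$$|\theta_b-\theta|\le2\eta(1-\theta^2).$$

We take the reference law to be the one computed from $\theta$.

Before $t$ is revealed, the probabilities that the next sign is positive under $t=1$ and $t=-1$ lie in $[1/8,7/8]$. They differ by at most $4\mu/3$. The true and reference probabilities thus differ by at most $4\eta\mu/3$, and the sign contributes at most $17\eta^2\mu^2$.

Revealing $t$ contributes at most $(\theta_b-\theta)^2/(1-\theta^2)\le4\eta^2$, and this happens at most $4n/L^2$ times. Hence

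$$I\le17\eta^2\mu^2n+16\eta^2n/L^2\le C\eta^2n/\Lambda .\qquad∎$$

*Proof of Theorem 3(a).* We embed a regression problem in which each attribute must be paid for separately, as in [18].

Let $K_1=\lfloor K/3\rfloor$ and $\Delta=10\sigma$. Let $N$ be a power of two with $2\le N\le1/\varepsilon$, to be chosen below. Then $N^2\le L$, and $2N$ divides $L$. Draw independently:

- a uniform type $j\in\{0,\dots,K_1-1\}$ and a uniform residue $\varrho$ modulo $L$;
- signs $\zeta(i)$ that are independent and uniform for $0\le i<N$, extended by $\zeta(i+N)=-\zeta(i)$;
- signs $e(i)$ that are independent and uniform for $0\le i<L$, extended by $e(i+L)=-e(i)$.

Given these, draw an $L$-periodic sign sequence $t(i)$, independent within a period, with means

$$\tfrac12\sin\Big(N^{-1/2}\sum_{l=0}^{N-1}b_{j,l}\,\zeta(i+l)\Big).\tag{7}$$

Put $z(i)=\Delta\,e(i)(1+t(i))/2$, so that $z(i+L)=-z(i)$. Define

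$$X(v)=\tfrac14+4\Delta j+\tfrac18\zeta(v_1)+\tfrac{L^2}2\big(z(v_1)-z(v_1+1)\big)\,1_{\{v_2\equiv\varrho\bmod L\}}.$$

This field is stationary, and the bound on $\sigma$ keeps it in $[0,1]$. The last term telescopes over a block, so

$$Z(i)=\tfrac14+4\Delta j+(-1)^{i_1}z(0).$$

Thus $Z$ takes at most $3K_1\le K$ values. The sine is odd, so $t(0)$ is uniform and the LR law does not depend on $b$.

*The Bayes rule.* Writing the sine as the imaginary part of a product gives, for $0\le l<N$,

$$\mathbb E[\zeta(l)\mid j,t(0),e(0)]=\tau\,b_{j,l}\,t(0),\qquad\tau=\tfrac12\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})\ge cN^{-1/2}.$$

The conditional mean of the last term of $X$ does not depend on $b$, because $z(i)$ has an independent uniform sign unless $L$ divides $i$. So $g_b$ has the form in Lemma 5, with $\pi(u)=u_1\bmod N$ and

$$\gamma_j(y,u)=(-1)^{\lfloor u_1/N\rfloor}\,\tfrac\tau8\,\mathbb E[t(0)1_{\{\text{type}=j\}}\mid Y=y].$$

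Use the disjoint sets $E_j=\{y:|y(0)-\frac14-4\Delta j|<\Delta/2\}$. They satisfy $\mathbb E[t(0)1_{\{Y\in E_j\}}\mid\text{type}=j]\le-1/3$. The argument for (6) gives $\omega=c/N$. Choose $N$ of order $1/\varepsilon$ with $\omega/4>\varepsilon$.

*The information.* Reveal $(j,t(0),e(0))$ and the LR noise of every specimen; these are independent of $b$. With each query, reveal whether its row is congruent to $\varrho$, which is also independent of $b$. If it is, call the specimen *exposed* and reveal all of row $j$ of $b$. This contributes at most $N$, and later answers about type $j$ contribute nothing.

While fewer than $L/2$ row residues of a specimen have been tried, a query exposes it with probability at most $2/L$. At most $2n/L$ specimens reach $L/2$ tried residues. The expected number of exposures is therefore at most $4n/L$.

Any other query reveals at most one new sign of $\zeta$. Let $\theta_\pm$ be the mean of (7) at $i=0$, when the known signs are fixed, the new sign is $\pm1$, and the rest are uniform. Then $|\theta_\pm|\le1/2$ and $|\theta_+-\theta_-|\le N^{-1/2}$. By Bayes' rule, the conditional mean of the new sign has magnitude

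$$\frac{|\theta_+-\theta_-|}{2+t(0)(\theta_++\theta_-)}\le N^{-1/2}.$$

It therefore contributes at most $1/N$. In total, $I\le n/N+4nN/L\le5n/N$. By Lemma 5, a successful learner needs $n\ge K_1N^2/40\ge cK/\varepsilon^2$. ∎

*Proof of Theorem 3(b).* In (5), take $W\equiv\Delta/4$ and let $s$ be uniform on $L\mathbb Z^2$ modulo $(k+1)L$. Group the pixels of $B$ into $N=\lfloor L^2/2\rfloor$ ordered pairs. Replace the cosine term by the $L$-periodic field that equals $(S_l/8,-S_l/8)$ on pair $l$ and is zero on any leftover pixel. Given the type and shift, the signs $S_l$ are independent with means $\eta b_{j,l}$.

This law is invariant under $L\mathbb Z^2$. Its LR law is independent of $b$, and the count of cubes in Lemma 6 still holds.

Let $\pi(u)$ be the pair containing $u$, with any leftover pixel assigned arbitrarily. On paired pixels, $\gamma_j=\pm\frac\eta8\Pr(\text{type}=j\mid Y)$. Since $s=0$ has probability $(k+1)^{-2}$, we have $\Pr(Y\in E_j\mid\text{type}=j)\ge c$ for the sets $E_j$ of Lemma 6. The argument for (6) gives $\omega=c\eta^2$.

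After the types, shifts and LR noise are revealed, each query shows at most one $S_l$ and contributes at most $\eta^2$. With $\eta^2=C\varepsilon$, Lemma 5 gives $n\ge cK_1N/\varepsilon\ge cKL^2/\varepsilon$. ∎

In every lower bound, the expression for $g_b$ remains valid when we condition on more LR pixels, and the same sets $E_j$ give the same bounds on $\gamma_j$. This proves the extension stated in Section III-A.
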